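# A DIRECT SUM THEOREM FOR SPLIT NULL POINT AND FIXED POINT PROBLEMS OF DEMIMETRIC MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for split problems usually evaluate every mapping at every step, so each part of the problem pays for the hardest one. We prove that this is unnecessary. Consider a consistent system $A_ix\in F(T_i)$, $i=1,\dots,m$, in real Hilbert spaces, where the $A_i$ are bounded linear operators and the $T_i$ are demimetric. Let $\mathcal C_i$ be the worst-case number of evaluations that the best deterministic method needs to meet a residual tolerance for the $i$th condition alone. Given a bound on the distance to the solution set and budgets $N_i\ge Cm(\mathcal C_i+1)$, with $C$ an absolute constant, our algorithm meets all the tolerances with at most $N_i$ evaluations of $T_i$, $A_i$ and $A_i^*$. A self-adaptive version needs only the demimetric constants and loses at most a logarithmic factor. Under demiclosedness, it yields a strongly convergent viscosity method. We apply the results to split null point, minimization and equilibrium problems. Only evaluations are counted; each step also solves a finite-dimensional convex program.

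**Keywords.** Demimetric mappings; Inscribed ellipsoids; Oracle complexity; Self-adaptive method; Split null point problem.

**2020 Mathematics Subject Classification.** 47H09, 47J25, 65K15, 90C60.

## 1. INTRODUCTION

Throughout, Hilbert spaces are real, $I$ is the identity, and $F(T)$ is the fixed point set of $T$. A split inverse problem consists of two problems, posed in Hilbert spaces $H_1$ and $H_2$, and a bounded linear operator $A:H_1\to H_2$. One seeks a solution of the first problem whose image solves the second. The prototype is the split feasibility problem of Censor and Elfving [3].

Byrne, Censor, Gibali and Reich [2] studied the split null point problem $0\in B_1x$, $0\in B_2Ax$ for maximal monotone operators $B_1,B_2$. They used the iteration
$$x_{n+1}=J_\lambda^{B_1}\big(x_n-\gamma A^*(I-J_\lambda^{B_2})Ax_n\big),$$
where $J_\lambda^B=(I+\lambda B)^{-1}$ and the admissible range of $\gamma$ depends on $\|A\|$. For split feasibility, López et al. [13] replaced $\gamma$ by a step size computed from the current residual.

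Mewomo, Owolabi, Alakoya and Akinyemi [14] added a $\psi$-demimetric mapping $T$, with $I-T$ demiclosed at zero, and considered the problem
$$x\in F(T),\qquad 0\in B_1x,\qquad 0\in B_2Ax.\tag{1.1}$$
Under conditions on the parameters, they obtained strong convergence of the scheme
$$\begin{cases}
w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad v_n=(I-J_{\lambda_n}^{B_2})Aw_n,\\
y_n=J_{\lambda_n}^{B_1}\big(w_n-\tau_n\|v_n\|^2\|A^*v_n\|^{-2}A^*v_n\big),\\
x_{n+1}=\alpha_nf(w_n)+\beta_ny_n+\xi_n\big((1-\sigma_n)y_n+\sigma_nTy_n\big),
\end{cases}\tag{1.2}$$
where $f$ is a contraction. This scheme can be run without knowing $\|A\|$.

Scheme (1.2) evaluates each mapping once per iteration. The two halves of a split problem, however, may differ greatly in difficulty. Reaching residual $\varepsilon$ for a demimetric mapping in infinite dimension takes order $\varepsilon^{-2}$ evaluations. If $H_2=\mathbb R^d$, as in [14, Example 6.1], the second half alone needs only order $d\log(1/\varepsilon)$. These rates come from different kinds of methods, and placing one method inside the other multiplies their costs. This raises the following question.

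> *Can a split problem be solved while evaluating each of its parts only about as often as that part would require on its own?*

We answer this affirmatively for demimetric mappings and arbitrary bounded operators. We work with the split common fixed point problem with several output spaces (compare [4, 11, 18]):
$$\text{find }x\in\Gamma:=\{x\in H:\ A_ix\in F(T_i),\ i=1,\dots,m\}.\tag{1.3}$$
Problem (1.1) is a case with $m=3$. For consistent problems, we prove the following.

1. Given a distance bound and sufficient budgets, a single run attains the optimal deterministic evaluation count of every $T_i$, up to a factor $O(m)$ (Theorem 4.5). For fixed $m$ there is therefore no trade-off between the parts, beyond constants.
2. A self-adaptive rule uses no distance bound, no budgets and no prior information on the operators. It loses at most a logarithmic factor (Theorem 4.2). Under demiclosedness, it leads to the same strong limit as (1.2) (Theorem 4.3).
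3. In (1.1), the count for $T$ is optimal and does not depend on $A$. The count for $J_\lambda^{B_2}$ does not depend on $T$. It is optimal when $\lambda$ is fixed and the range of $A$ is not dense (Corollary 4.1).

The closest results come from convex optimization. The two rates above go back to Nemirovski and Yudin [16], and methods that bridge them for a single problem appear in [19, 24]. Lan's gradient sliding [12] separates the counts of a smooth and a nonsmooth term, with dimension-free bounds for both. For a sum of functions of few coordinates each, Dong et al. [7] bound the total number of calls by the sum of the dimensions, up to logarithms.

Problems with one small and one large block are usually treated by nesting [9]. For saddle-point problems with a block of dimension $d$ and condition number $\kappa$, Fomin and Gasnikov [8] recently reduced the product $d\sqrt\kappa$ to $\sqrt{d\kappa}$. Their setting differs from ours. We know of no earlier result that gives optimal separate counts for (1.3) with arbitrary operators.

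Our algorithm combines the shrinking projection method [21] with the inscribed ellipsoids of Tarasov, Khachiyan and Erlikh [22]. The new ingredient is that each mapping keeps its own ellipsoids, at its own scale, while all the ellipsoids share one center. Determinant bounds of the kind used below also occur for the second-order perceptron [5].

Section 2 collects preliminaries, and Section 3 states the algorithm. Section 4 proves the upper and lower bounds. Sections 5 and 6 give applications and examples, and Section 7 concludes.

## 2. PRELIMINARIES

Let $\psi<1$ and $\eta=(1-\psi)/2$. A mapping $T:Y\to Y$ on a Hilbert space is *$\psi$-demimetric* [20] if $F(T)\ne\emptyset$ and
$$\langle y-q,y-Ty\rangle\ge\eta\|y-Ty\|^2\qquad(y\in Y,\ q\in F(T)).\tag{2.1}$$
Its fixed point set is closed and convex [20]. We call $I-T$ *demiclosed at zero* if $y_n\rightharpoonup y$ and $y_n-Ty_n\to0$ imply $y\in F(T)$.

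For each $\lambda>0$, the resolvents $J_\lambda^B$ of maximal monotone operators are exactly the firmly nonexpansive mappings defined on all of $Y$ [1]. Moreover, $F(J_\lambda^B)=B^{-1}0$ and $I-J_\lambda^B$ is demiclosed at zero. If $B^{-1}0\neq\emptyset$, then $J_\lambda^B$ is $(-1)$-demimetric.

For a bounded linear operator $A$, let $s_k(A)=\inf\{\|A-K\|:\operatorname{rank}K<k\}$. For compact $A$, these are the singular values. We use two standard facts, the second of which follows from the spectral description of $s_k(A)$ in [10, Chapter II].

- **(S1)** $s_k(A|_E)\le s_k(A)$ for every closed subspace $E$.
- **(S2)** If $s_k(A)>0$, some $k$-dimensional subspace $E$ satisfies $s_j(A|_E)\ge0.9\,s_j(A)$ for all $j\le k$.

Write $\log_+=\max\{\log,0\}$. For $t,\delta>0$, define
$$D_A(t)=\sum_{k\ge1}\log_+\frac{s_k(A)^2}{t^2},\qquad
\mathcal N(A,\delta)=\inf_{t>0}\Big\{\frac{t^2}{\delta^2}+D_A(t)\Big\},\qquad
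\overline{\mathcal N}(A,\delta)=\sum_{j\ge0}\mathcal N(A,2^j\delta).$$

**Lemma 2.1.** *The following statements hold.*

*(i) $\mathcal N(A,\delta)\ge\min\{t^2/\delta^2,D_A(t)\}$ for every $t>0$.*

*(ii) $\mathcal N(A,\delta)\le\mathcal N(A,\delta/c)\le c^2\mathcal N(A,\delta)$ for $c\ge1$.*

*(iii) $\min\{1,\|A\|^2/\delta^2\}\le\mathcal N(A,\delta)\le\|A\|^2/\delta^2$.*

*(iv) $\overline{\mathcal N}(A,\delta)\le\big(3+2\log_+(\|A\|/\delta)\big)\mathcal N(A,\delta)$.*

*Proof.* We may assume $A\ne0$. Part (i) holds because $D_A$ is nonincreasing, and (ii) is immediate.

For the upper bound in (iii), take $t=\|A\|$. For the lower bound, it suffices to consider $t^2=y\|A\|^2$ with $0<y\le1$. Then $t^2/\delta^2+D_A(t)\ge y\|A\|^2/\delta^2+1-y$.

In (iv), each term is at most $\mathcal N(A,\delta)$. By (iii), the terms with $2^j\delta\ge\|A\|$ form a geometric series of ratio $1/4$. There are at most $1+2\log_+(\|A\|/\delta)$ other terms. □

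The next lemma records known properties of the matrix geometric mean.

**Lemma 2.2.** *For positive definite matrices $\Sigma,\Sigma'$, there is a positive definite matrix $G$ such that, for all $g$,*
$$\langle Gg,g\rangle^2\le\langle\Sigma g,g\rangle\langle\Sigma'g,g\rangle,\qquad 2G\preceq\Sigma+\Sigma',\qquad(\det G)^2=\det\Sigma\,\det\Sigma'.$$

*Proof.* Write $\Sigma=XX^*$ and $\Sigma'=XD^2X^*$, with $D$ positive and diagonal, and put $G=XDX^*$. The first claim is the Cauchy–Schwarz inequality. The second follows from $(I-D)^2\succeq0$, and the third is clear. □

**Lemma 2.3** ([23]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n$, where $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

## 3. THE ALGORITHM

We study (1.3) under the following conditions.

- **(C1)** $A_i:H\to Y_i$ is a bounded linear operator between Hilbert spaces, and $T_i:Y_i\to Y_i$ is $\psi_i$-demimetric.
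- **(C2)** $\Gamma\ne\emptyset$, and the starting point $u\in H$ satisfies $\operatorname{dist}(u,\Gamma)\le R$, where $R>0$.

Given tolerances $\varepsilon_i>0$, the goal is a point $x$ with
$$\|A_ix-T_iA_ix\|\le\varepsilon_i\qquad(i=1,\dots,m).\tag{3.1}$$
Put
$$\eta_i=\frac{1-\psi_i}{2},\qquad \delta_i=\frac{\eta_i\varepsilon_i}{R},\qquad \mathcal N_i=\mathcal N(A_i,\delta_i).$$

Let $\mathcal S$ be the set of self-adjoint operators $\Sigma$ on $H$ with spectrum in $(0,1]$ such that $I-\Sigma$ has finite rank. For $\Sigma\in\mathcal S$, let $\det\Sigma$ be the product of its eigenvalues different from $1$, counted with multiplicity.

Iteration $t$ produces a *cut* $(x_t,g_t,\omega_t)$, consisting of a point, a unit vector and a positive number. Cuts are stored in *blocks*, and $b(t)$ denotes the block of cut $t$. Each block $b$ has a fixed radius $\rho_b>0$, and all its cuts come from the same mapping. We write $|b|$ for its number of cuts and define its *cost* by
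$$c_b=\min\big\{-\log\det\Sigma:\ \Sigma\in\mathcal S,\ \rho_b^2\langle\Sigma g_t,g_t\rangle\le\omega_t^2\ \text{for all }t\in b\big\}.$$

**Algorithm 3.1.**

**Step 0.** Set $n=0$, with no cuts stored.

**Step 1.** Over $z\in H$ and $\Sigma_b\in\mathcal S$, solve
$$\begin{aligned}
\text{minimize}\quad&\|z-u\|^2-\sum_b\rho_b^2\log\det\Sigma_b\\
\text{subject to}\quad&\rho_{b(t)}\langle\Sigma_{b(t)}g_t,g_t\rangle^{1/2}\le\langle g_t,x_t-z\rangle\qquad(t<n).
\end{aligned}\tag{$P_n$}$$
Let $x_n$ be the optimal $z$, and let $\Phi_n$ be the optimal value.

**Step 2.** Compute $v=A_ix_n-T_iA_ix_n$ for one index after another, in the order given by the rule, until $\|v\|>\varepsilon_i$. If this never happens, return $x_n$.

**Step 3.** For the index $i$ found in Step 2, set
$$g_n=\frac{A_i^*v}{\|A_i^*v\|},\qquad\omega_n=\frac{\eta_i\|v\|^2}{\|A_i^*v\|}.$$

**Step 4.** Store the cut in the block given by the rule. Set $n:=n+1$ and go to Step 1.

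We use one of the following two rules.

**Rule A (prescribed budgets).** The inputs are $R$ and positive integers $N_i$, labelled so that $N_1\ge\dots\ge N_m$. Test the indices in the order $1,\dots,m$. All cuts of index $i$ form one block, whose radius satisfies $\rho_i^2=10R^2/N_i$.

**Rule B (self-adaptive).** Test the indices in nonincreasing order of the number of cuts they have produced. Each index keeps its own pair $(P,k)$. Its first cut forms a closed block by itself, of radius $\omega_n$, and sets $(P,k)=(\omega_n^2/5,1)$.

From then on, the index has one open block, of radius $\sqrt{P/(2k)}$. Whenever $(P,k)$ changes, this block is closed and an empty one is opened. Closed blocks remain in $(P_n)$. Each further cut is treated as follows.

- **(a)** While adding the cut would make the cost of the open block exceed $k$, replace $(P,k)$ by $(P/2,2k)$.
- **(b)** Add the cut to the open block. If this block now has $15k$ cuts, replace $(P,k)$ by $(2P,k)$.

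**Remark 3.1.** The constraints say that the ellipsoid with center $z$ and shape $\rho_b^2\Sigma_b$ lies in the half-spaces of block $b$. For a resolvent, $x_n-\omega_ng_n$ is the self-adaptive step of (1.2) with $\tau_n=1$.

**Remark 3.2.** Both rules access $A_i$ only by applying $A_i$ and $A_i^*$ to vectors. Rule A does not use $\omega_n$, so it does not need the constants $\psi_i$. Rule B does not use $R$.

**Lemma 3.1.** *Algorithm 3.1 is well defined, and*
$$\langle g_t,x_t-p\rangle\ge\omega_t>0\qquad(p\in\Gamma).\tag{3.2}$$
*Every feasible point of $(P_n)$ with center $z$ has objective value at least $\Phi_n+\|z-x_n\|^2$.*

*Proof.* By (2.1), $\langle A_i^*v,x_t-p\rangle\ge\eta_i\|v\|^2>0$. Hence $A_i^*v\ne0$, and (3.2) holds.

Let $\Pi$ be the orthogonal projection onto $E=\operatorname{span}\{g_t:t<n\}$. By (3.2), problem $(P_n)$ is feasible: take $z=p$ and make each $\Sigma_b$ small on $E$.

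Replacing $z$ by $u+\Pi(z-u)$ and $\Sigma_b$ by $\Pi\Sigma_b\Pi+I-\Pi$ leaves the constraints unchanged. It does not decrease the determinants, because the Schur complements of $\Sigma_b$ are bounded above by $I$. Thus $(P_n)$ reduces to a problem on $E$ with compact sublevel sets, so it has a solution. The same argument shows that $c_b$ is attained.

In the variables $z$ and $S_b=\Sigma_b^{1/2}\in\mathcal S$, the constraints $\rho_b\|S_bg_t\|\le\langle g_t,x_t-z\rangle$ are convex. The objective is $\|z-u\|^2$ plus a convex function. This gives the last assertion and the uniqueness of $x_n$.

Finally, each pass through (a) halves the radius, and a single cut has cost zero once the radius is at most $\omega_n$. So that loop ends. □

## 4. CONVERGENCE ANALYSIS

### 4.1. Upper bounds and strong convergence

The main estimate says that a cut raises $\Phi_n$ by an amount that depends only on its own block.

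**Lemma 4.1.** *If iteration $n$ produces a cut, then $\Phi_{n+1}\ge\Phi_n+\rho_{b(n)}^2/5$.*

*Proof.* Let $(z,(\Sigma_b))$ and $(z',(\Sigma_b'))$ solve $(P_n)$ and $(P_{n+1})$, so that $z=x_n$. Put $\Sigma_{b(n)}=I$ if that block was empty. We work in a finite-dimensional subspace that contains $z-z'$, all the $g_t$, and the ranges of all $I-\Sigma_b$ and $I-\Sigma_b'$. Set
$$\bar z=\frac{z+z'}2,\qquad w=\frac{z-z'}2.$$
We construct a feasible point of $(P_n)$ with center $\bar z$.

Let $G_b$ be the matrix given by Lemma 2.2 for $\Sigma_b,\Sigma_b'$, and note that $G_b\preceq I$. For a cut $t<n$ in block $b$, let $s,s',\bar s$ be the values of $\langle g_t,x_t-\cdot\rangle$ at $z,z',\bar z$. They are positive, and
$$\rho_b^2\langle G_bg_t,g_t\rangle\le ss'=\bar s^2-\langle g_t,w\rangle^2,\tag{4.1}$$
$$\tfrac14\rho_b^2\langle(\Sigma_b+\Sigma_b'+2G_b)g_t,g_t\rangle\le\tfrac14(s+s')^2=\bar s^2.\tag{4.2}$$
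For $b\ne b(n)$, we use the matrix $G_b$, which is feasible at $\bar z$ by (4.1).

For $b=b(n)$, drop the subscript and put
$$M=\frac34\Big(G+\frac{ww^*}{\rho^2}\Big)+\frac14\cdot\frac{\Sigma+\Sigma'+2G}{4}
=G+\frac{3ww^*}{4\rho^2}+\frac{\Sigma+\Sigma'-2G}{16}.$$
By (4.1) and (4.2), $M$ satisfies the old constraints of its block at $\bar z$. Also $M\succeq G$.

Write $g=g_n$, $a=\langle\Sigma g,g\rangle^{1/2}$ and $a'=\langle\Sigma'g,g\rangle^{1/2}$. The new constraint gives $\rho a'\le2\langle g,w\rangle$. Since $\langle Gg,g\rangle\le aa'$,
$$\langle(M-G)g,g\rangle\ge\frac{3a'^2+(a-a')^2}{16}=\frac{(a-2a')^2+2aa'}{16}\ge\frac{\langle Gg,g\rangle}{8}.$$
Thus $G^{-1/2}MG^{-1/2}\succeq I$ has an eigenvalue at least $9/8$. Therefore $\det M\ge\frac98\det G$.

Next, $M\preceq I+3ww^*/(4\rho^2)$. So at most one eigenvalue of $M$ exceeds $1$, and it is at most $1+3\|w\|^2/(4\rho^2)$. Lower this eigenvalue to $1$, if it exists. The resulting matrix $\widehat M\preceq M$ lies in $\mathcal S$, is feasible at $\bar z$, and satisfies
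$$\log\det\widehat M\ge\log\det G+\log\frac98-\frac{3\|w\|^2}{4\rho^2}.$$

Finally, $\|\bar z-u\|^2=\frac12\|z-u\|^2+\frac12\|z'-u\|^2-\|w\|^2$. Evaluating the objective at the point just constructed gives
$$\Phi_n\le\frac{\Phi_n+\Phi_{n+1}}2-\frac{\|w\|^2}{4}-\rho^2\log\frac98.$$
The claim follows because $2\log(9/8)>1/5$. □

**Lemma 4.2.** *For every $p\in\Gamma$, the blocks present in $(P_n)$ satisfy*
$$\|x_n-p\|^2+\sum_b\rho_b^2\Big(\frac{|b|}5-c_b\Big)\le\|u-p\|^2.\tag{4.3}$$

*Proof.* By (3.2), the center $p$ and the matrices attaining the costs are feasible for $(P_n)$. Lemma 3.1 gives
$$\Phi_n+\|x_n-p\|^2\le\|u-p\|^2+\sum_b\rho_b^2c_b.$$
Since $\Phi_0=0$, Lemma 4.1 gives $\Phi_n\ge\sum_b\rho_b^2|b|/5$. □

**Lemma 4.3.** *Any finite set of cuts of index $i$, taken as a block of radius $\rho$, has cost at most $D_{A_i}(\eta_i\varepsilon_i/\rho)$.*

*Proof.* Let $E$ be the span of their normals, let $K=A_i|_E$, and put $\tau=\eta_i\varepsilon_i/\rho$. Define $\Sigma=\phi(K^*K)$ on $E$, where $\phi(s)=\tau^2/\max\{s,\tau^2\}$, and $\Sigma=I$ on $E^\perp$. By (S1), $-\log\det\Sigma\le D_{A_i}(\tau)$.

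Let $v$ be the residual of one of the cuts. Then $A_i^*v\in E$, so $A_i^*v=K^*v$. Since $K\phi(K^*K)K^*\preceq\tau^2I$ and $\|v\|>\varepsilon_i$,
$$\rho^2\langle\Sigma A_i^*v,A_i^*v\rangle\le\rho^2\tau^2\|v\|^2\le\eta_i^2\|v\|^4.$$
Dividing by $\|A_i^*v\|^2$ gives the constraint in the definition of the cost. □

**Theorem 4.1.** *Assume (C1), (C2) and*
$$\sum_{i=1}^m\frac{\mathcal N_i}{N_i}<\frac1{10}.\tag{4.4}$$
*Then Algorithm 3.1 with Rule A returns a point satisfying (3.1). For every $i$, it evaluates each of $T_i$, $A_i$ and $A_i^*$ at most $N_i$ times.*

*Proof.* Put $t_i=\eta_i\varepsilon_i/\rho_i$. Then $t_i^2/\delta_i^2=N_i/10>\mathcal N_i$, so Lemma 2.1(i) gives $D_{A_i}(t_i)\le\mathcal N_i$.

Let $n_i$ be the number of cuts of index $i$ at any stage. By Lemma 4.3 and (4.3), with $p=P_\Gamma u$,
$$\sum_i\frac{10R^2}{N_i}\Big(\frac{n_i}5-\mathcal N_i\Big)\le R^2.$$
With (4.4), this yields $\sum_in_i/N_i<1$. Hence the algorithm stops, and (3.1) holds by Step 2.

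Index $i$ is tested only in the last iteration and in iterations that produce a cut of index $j\ge i$. Moreover,
$$\sum_{j\ge i}n_j\le N_i\sum_{j\ge i}\frac{n_j}{N_j}<N_i.$$
So index $i$ is tested at most $N_i$ times. □

**Theorem 4.2.** *Assume (C1) and (C2). Then Algorithm 3.1 with Rule B returns a point $x$ satisfying (3.1) and*
$$\|x-p\|\le\|u-p\|\qquad(p\in\Gamma).\tag{4.5}$$
*For every $i$, it evaluates each of $T_i$, $A_i$ and $A_i^*$ at most $m\big(2+300\,\overline{\mathcal N}(A_i,\delta_i)\big)$ times.*

*Proof.* Call $\rho_b^2(|b|/5-c_b)$ the *balance* of block $b$. We claim that the closed blocks of an index always have total balance at least its current value of $P$.

This holds after its first cut, whose cost is zero. An open block has cost at most $k$, so its balance is at least $-P/2$. Hence (a) preserves the claim. A block closed in (b) has balance at least $\frac P{2k}(3k-k)=P$, so (b) preserves it too.

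It follows that the total balance of each index is always nonnegative. Thus (4.3) gives (4.5). Applied at the moment a block is opened, (4.3) also gives $P\le R^2$.

Fix $i$, and write $r=\eta_i\varepsilon_i$ and $\nu(P)=\mathcal N(A_i,r/\sqrt P)$. We show that every pair $(P,k)$ of this index satisfies
$$k\le5\nu(P).\tag{4.6}$$
If $k=1$, then $P$ has never decreased. Since every cut has $\omega_t\ge r/\|A_i\|$, we get $P\ge r^2/(5\|A_i\|^2)$. Lemma 2.1(iii) then gives $\nu(P)\ge1/5$.

If $k\ge2$, the last replacement in (a) was made at a pair $(P',k/2)$ with $P'\le2P$. Lemma 4.3 shows that $D_{A_i}(t)>k/2$ for $t^2=kr^2/P'$. By Lemma 2.1(i) and (ii),
$$k/2\le\nu(P')\le2\nu(P).$$
This proves (4.6).

No pair $(P,k)$ occurs twice, and $k$ is a power of two. By (4.6), the blocks with a given value of $P$ therefore hold at most $150\nu(P)$ cuts. The values of $P$ are at most $R^2$, and their ratios are powers of two. Hence the total number $n_i$ of cuts of index $i$ satisfies
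$$n_i\le1+150\sum_{j\ge0}\nu(2^{-j}R^2)\le1+300\,\overline{\mathcal N}(A_i,\delta_i).$$
In particular, the algorithm stops.

Suppose that $i$ is tested in an iteration that produces a cut of index $j\ne i$. By the order of testing, $j$ had at most $n_i$ cuts before that iteration. This happens at most $n_i+1$ times for each $j$. Adding its own cuts and the last iteration, index $i$ is tested at most $m(n_i+1)$ times. □

Rule B can serve as the main step of a viscosity iteration [15].

**Theorem 4.3.** *Assume (C1), $\Gamma\neq\emptyset$, and that each $I-T_i$ is demiclosed at zero. Let $f:H\to H$ be a $\mu$-contraction, $0\le\mu<1$. Let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Given $z_0\in H$, let $z_{n+1}$ be the output of Algorithm 3.1 with Rule B, started at*
$$u_n=\alpha_nf(z_n)+(1-\alpha_n)z_n,$$
*with tolerances tending to zero as $n\to\infty$. Then $z_n$ converges strongly to the unique point $\hat x=P_\Gamma f(\hat x)$.*

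*Proof.* Put $\alpha_n'=(1-\mu)\alpha_n$. By (4.5),
$$\|z_{n+1}-\hat x\|\le(1-\alpha_n')\|z_n-\hat x\|+\alpha_n\|f(\hat x)-\hat x\|.$$
Thus $\{z_n\}$ is bounded, and $u_n-z_n\to0$. By (3.1) and demiclosedness, every weak cluster point of $\{z_n\}$ lies in $\Gamma$. Hence $\limsup\langle f(\hat x)-\hat x,u_n-\hat x\rangle\le0$. Finally,
$$\|z_{n+1}-\hat x\|^2\le\|u_n-\hat x\|^2\le(1-\alpha_n')\|z_n-\hat x\|^2+2\alpha_n\langle f(\hat x)-\hat x,u_n-\hat x\rangle,$$
and Lemma 2.3 applies. □

### 4.2. Lower bounds and the direct sum theorem

By translation, take $u=0$. Fix $A:H\to Y$, $\psi<1$ and $\varepsilon,R>0$. Call $T:Y\to Y$ *admissible* if it is $\psi$-demimetric, $I-T$ is demiclosed at zero, and $Ap\in F(T)$ for some $p$ with $\|p\|\le R$.

A *deterministic method* knows $A,\psi,\varepsilon,R$ completely. It evaluates $T$ at adaptively chosen points of $Y$ and returns some $x\in H$. Let $\mathcal C$ be the least worst-case number of evaluations among methods that achieve $\|Ax-TAx\|\le\varepsilon$ for every admissible $T$.

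The next proof uses coordinate bisection as in [16]. Its resolvent construction is a nonlinear relative of the shift example in [17].

**Theorem 4.4.** *With $\eta=(1-\psi)/2$ and $\delta=\eta\varepsilon/R$,*
$$\mathcal N(A,\delta)<1400(\mathcal C+1).$$
*If $\psi=-1$ and the range of $A$ is not dense, this remains true when $T$ is restricted to resolvents $J_\lambda^B$ of maximal monotone operators, with $\lambda>0$ fixed.*

*Proof.* **Step 1: a resisting construction.** Fix $k$ with $s_k(A)>0$. By (S2), there are orthonormal systems $(\varphi_j)_{j\le k}$ and $(e_j)_{j\le k}$ with $A\varphi_j=\sigma_je_j$ and $\sigma_j\ge0.9\,s_j(A)$. Put
$$w_j=\frac{2\sigma_jR}{3\sqrt k},\qquad L_j=\#\{q\in\mathbb Z_{\ge0}:\ \tfrac12w_j9^{-q}>3\eta\varepsilon\},\qquad L=\sum_{j\le k}L_j.$$
Since $\log81<4.4$,
$$\sum_{j\le k}\log_+\frac{s_j(A)^2}{100\delta^2k}\le4.4L.\tag{4.7}$$

We prove that $\mathcal C\ge L$, and may assume $L\ge1$. Each coordinate has a level $q_j$ and a center $\xi_j$, both initially zero. Define
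$$U_j(y)=3^{-q_j}|\langle y,e_j\rangle-\xi_j|+\tfrac12w_j9^{-q_j}.$$
Given the $t$th query $y_t$, where $t\le L$, choose $j$ maximizing $U_j(y_t)$ among the coordinates with $q_j<L_j$. Choose a sign $\varsigma$ with $\varsigma(\langle y_t,e_j\rangle-\xi_j)\ge0$, and define the affine function
$$\ell_t(y)=\varsigma3^{-q_j}(\langle y,e_j\rangle-\xi_j)+\tfrac12w_j9^{-q_j}.$$
Then replace $\xi_j$ by $\xi_j-\varsigma w_j3^{-q_j}$ and $q_j$ by $q_j+1$.

Before the update, $\ell_t\le U_j$ everywhere, with equality at $y_t$. The update does not increase $U_j$ anywhere, because $\frac13+\frac1{18}<\frac12$. Therefore
$$\ell_t(y_t)>3\eta\varepsilon,\qquad\ell_s(y_t)\le\ell_t(y_t)\quad(s>t).\tag{4.8}$$

Using the final centers, put $p=\sum_j\xi_j\varphi_j/\sigma_j$. Since $|\xi_j|\le\frac32w_j$, we have $\|p\|\le R$. The later moves of a center total at most half the length of its current move. Hence $\ell_t(Ap)\le0$ for all $t$.

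Let $a_t=\nabla\ell_t$, and define
$$h_0=0,\qquad h_t=\max\{h_{t-1},\ell_t\},\qquad h=h_L,\qquad\theta_t=h_t-h_{t-1}.$$
Then $h$ is convex and $1$-Lipschitz, and $h(Ap)=0$.

**Step 2: a demimetric mapping.** Put $Ty=y$ if $h(y)=0$. Otherwise, put
$$Ty=y-\frac{h(y)}\eta\frac{a_s}{\|a_s\|},$$
where $s$ is the least index with $\ell_s(y)=h(y)$. If $h(y')=0$, then $\langle a_s,y-y'\rangle\ge h(y)$. Since $\|a_s\|\le1$, this gives (2.1). The function $\|y-Ty\|=h(y)/\eta$ is weakly lower semicontinuous, so $T$ is admissible.

By (4.8), $Ty_t$ depends only on $\ell_1,\dots,\ell_t$. The construction can therefore answer each query as it is made. If a method returns $x$ after fewer than $L$ queries, treat $Ax$ as the next query and complete the list arbitrarily. Then $h(Ax)>3\eta\varepsilon$, so the method fails. Thus $\mathcal C\ge L$.

**Step 3: a resolvent.** Let $\eta=1$, and let $e_0$ be a unit vector orthogonal to the range of $A$. Write $y^0=\langle y,e_0\rangle$ and define
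$$W(y)=\frac13\Big(\sum_t\theta_t(y)a_t+\big(y^0+h(y)\big)e_0\Big).$$
Let $\Delta$ denote the difference of values at two points. At every point, $\theta_t\ge0$, $\ell_t-h_t\le0$ and $\theta_t(\ell_t-h_t)=0$. Hence $\Delta\theta_t\,\Delta(\ell_t-h_t)\ge0$, and
$$\sum_t\Delta\theta_t\,\Delta\ell_t\ge\sum_t\Delta\theta_t\,\Delta h_t=\frac12(\Delta h)^2+\frac12\sum_t(\Delta\theta_t)^2.$$
It follows that
$$\langle\Delta W,\Delta y\rangle\ge\frac16\sum_t(\Delta\theta_t)^2+\frac16(\Delta y^0+\Delta h)^2.$$
In each coordinate, the squared lengths of the $a_t$ sum to at most $9/8$. The Cauchy–Schwarz inequality gives
$$\|\Delta W\|^2\le\frac18\sum_t(\Delta\theta_t)^2+\frac19(\Delta y^0+\Delta h)^2.$$
Thus $W$ and $I-W$ are firmly nonexpansive, and $I-W=J_\lambda^B$ for some maximal monotone $B$.

We have $W(Ap)=0$ and $\|W(Ax)\|\ge h(Ax)/3$ for all $x$. By (4.8), $W(y_t)$ depends only on $\ell_1,\dots,\ell_t$. The argument of Step 2 gives $\mathcal C\ge L$ for resolvents as well.

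**Step 4: the choice of $k$.** Let $k$ be the largest positive integer with $s_k(A)^2\ge300\delta^2k$, or let $k=0$ if there is none. If $k\ge1$, each term in (4.7) exceeds $1$. So in both cases $k\le4.4\,\mathcal C$.

For $t^2=300\delta^2(k+1)$, we have $s_{k+1}(A)<t$, and (4.7) gives $D_A(t)\le4.4\,\mathcal C$. Consequently,
$$\mathcal N(A,\delta)\le300(4.4\,\mathcal C+1)+4.4\,\mathcal C<1400(\mathcal C+1).\qquad\square$$

We can now state the main result.

**Theorem 4.5 (Direct sum theorem).** *Fix bounded linear operators $A_i:H\to Y_i$, constants $\psi_i<1$, tolerances $\varepsilon_i>0$ and $R>0$. Let $\mathcal C_i$ be the complexity of the $i$th condition alone, as defined above.*

*(i) Suppose that a deterministic method achieves (3.1) for all mappings satisfying (C1) and (C2), with at most $N_i$ evaluations of $T_i$. Then $N_i\ge\mathcal C_i$ for every $i$.*

*(ii) If $N_i\ge14000\,m(\mathcal C_i+1)$ for every $i$, then Algorithm 3.1 with Rule A is such a method. It also applies each of $A_i$ and $A_i^*$ at most $N_i$ times.*

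*Proof.* For (i), take $T_j=I$ for all $j\ne i$. For (ii), Theorem 4.4 gives (4.4), and Theorem 4.1 applies. □

**Corollary 4.1.** *Fix $\lambda>0$, and suppose that (1.1) has a solution within distance $R$ of $u$. Then Rule A finds $x$ with*
$$\|x-Tx\|\le\varepsilon_1,\qquad\|x-J_\lambda^{B_1}x\|\le\varepsilon_2,\qquad\|Ax-J_\lambda^{B_2}Ax\|\le\varepsilon_3,$$
*within any integer budgets for these three mappings that satisfy*
$$N_1>30\,\mathcal N\Big(I,\frac{(1-\psi)\varepsilon_1}{2R}\Big),\qquad N_2>30\,\mathcal N\Big(I,\frac{\varepsilon_2}R\Big),\qquad N_3>30\,\mathcal N\Big(A,\frac{\varepsilon_3}R\Big).$$
*Among deterministic methods that evaluate these mappings, the first threshold is optimal up to absolute multiplicative and additive constants. So is the third, if the range of $A$ is not dense.*

*Proof.* Apply Theorem 4.1 to $(I,T)$, $(I,J_\lambda^{B_1})$ and $(A,J_\lambda^{B_2})$, ordered by their budgets. For optimality, take the other two mappings to be the identity and apply Theorem 4.4. □

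We do not claim that the second threshold is optimal.

## 5. APPLICATION

### 5.1. Split minimization problem

Taking $B_1$ and $B_2$ to be subdifferentials in Corollary 4.1 covers the search for a minimizer of one convex function whose image minimizes another. Such a point may not exist, and one then minimizes the sum. The counts still separate.

**Theorem 5.1.** *Let $f_i:Y_i\to\mathbb R$ be convex and $1$-Lipschitz for $i=1,2$. Suppose that $\Theta(x)=f_1(A_1x)+f_2(A_2x)$ has a minimizer $x^*$ with $\|x^*\|\le R$. Let $R$, $\varepsilon>0$ and a positive bound $\kappa\ge\max_i\|A_i\|$ be given. Put*
$$\delta=\frac{\varepsilon}{10R},\qquad \Lambda=1+\log_+\frac{\kappa^2}{\delta^2}.$$
*Given integers $N_i>30(\mathcal N(A_i,\delta)+\Lambda)$, one can find $x$ with $\Theta(x)\le\Theta(x^*)+\varepsilon$ using at most $N_i+1$ evaluations of the value and a subgradient of $f_i$, for both $i$.*

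*Proof.* After one evaluation, we may assume $f_i(0)=0$. On $H\times\mathbb R^2$, define
$$\widetilde A_i(x,\tau)=(A_ix,\kappa\tau_i)\quad(i=1,2),\qquad\widetilde A_3(x,\tau)=\frac{\kappa(\tau_1+\tau_2)}{\sqrt2}.$$
For $i=1,2$, let $\phi_i(y,s)=f_i(y)-s$. Its subgradients satisfy $1\le\|\phi_i'\|\le\sqrt2$. Put
$$T_iw=w-\frac{\max\{\phi_i(w),0\}}{\|\phi_i'(w)\|^2}\phi_i'(w).$$
Let $T_3$ be the projection onto $(-\infty,\Theta(x^*)/\sqrt2]$. All three mappings are $(-1)$-demimetric. The point $(x^*,\tau^*)$ with $\tau_i^*=f_i(A_ix^*)/\kappa$ solves the resulting problem (1.3), and its norm is at most $2R$.

Replacing $t$ by $\max\{t,\delta\}$ in the definition of $\mathcal N$ gives
$$\mathcal N(\widetilde A_i,\delta)\le\mathcal N(A_i,\delta)+\Lambda\quad(i=1,2),\qquad\mathcal N(\widetilde A_3,\delta)\le\Lambda.$$
Apply Theorem 4.1 with $u=0$, distance bound $2R$, tolerances $\varepsilon/5$ and $N_3=\min\{N_1,N_2\}$, testing $T_3$ last. The output satisfies $\Theta(x)\le\Theta(x^*)+3\sqrt2\,\varepsilon/5$, which is enough.

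It remains to avoid using the unknown mapping $T_3$. Rule A uses only the direction of its residual, and this is positive whenever the test fails. So whenever $T_3$ is to be tested, record $x$ and the known value $\Theta(x)$, and proceed as if the test had failed. Stop when a budget would be exceeded or the subproblem becomes infeasible, and return the best recorded point. This run agrees with the true run until the latter stops, so the true output is among the recorded points. □

The function $h$ from Theorem 4.4, with the subgradient chosen in Step 2, shows that the terms $\mathcal N(A_i,\delta)$ are necessary for deterministic methods, up to absolute constants.

For a smooth objective, the algorithm can be combined with Lan's accelerated level scheme [25]. The two costs then add.

**Theorem 5.2.** *Let $f:H\to\mathbb R$ be convex with $L$-Lipschitz gradient, and let $Q\subset Y$ be closed and convex. Suppose that $R$ and $f^*$ are known, and that some $p$ satisfies $\|p-u\|\le R$, $Ap\in Q$ and $f(p)\le f^*$. Given integers $K\ge1$ and $N>\mathcal N(A,\varepsilon/R)$, one can find $x$ with*
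$$f(x)\le f^*+\frac{4LR^2}{K(K+1)},\qquad\operatorname{dist}(Ax,Q)\le\varepsilon,$$
*using $K$ evaluations of $(f,\nabla f)$ and at most $K+10N$ projections onto $Q$.*

*Proof.* Use Algorithm 3.1 for the pair $(A,P_Q)$, with one block of radius $\rho=R/\sqrt N$. Set $z_0=\bar x_0=u$. For $k=1,\dots,K$, put $\alpha_k=2/(k+1)$ and $w_k=(1-\alpha_k)\bar x_{k-1}+\alpha_kz_{k-1}$. Add the constraint
$$f(w_k)+\langle\nabla f(w_k),z-w_k\rangle\le f^*$$
to the subproblem, keeping all earlier cuts and constraints. Continue the algorithm until it returns a point $z_k$, and set $\bar x_k=(1-\alpha_k)\bar x_{k-1}+\alpha_kz_k$.

The added half-spaces contain $p$. The proofs of Lemmas 3.1 and 4.1 remain valid once their normals are included in $E$. By Lemmas 4.3 and 2.1(i), the block has cost less than $N$. Hence the optimal values, which are nondecreasing, stay below $2R^2$.

Lemma 4.1 now bounds the number of cuts by $10N$. Lemma 3.1 gives $\sum_k\|z_k-z_{k-1}\|^2\le2R^2$. Smoothness, convexity and the added constraint yield
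$$f(\bar x_k)-f^*\le(1-\alpha_k)\big(f(\bar x_{k-1})-f^*\big)+\frac{L\alpha_k^2}2\|z_k-z_{k-1}\|^2.$$
Multiplying by $k(k+1)$ and summing gives the first bound for $x=\bar x_K$. The second holds because $\bar x_K$ is a convex combination of $z_1,\dots,z_K$. □

### 5.2. Split equilibrium problem

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex, and let $\phi_1$ and $\phi_2$ be bifunctions on $C\times C$ and $Q\times Q$. Assume that each is monotone, vanishes on the diagonal, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second. By [6], their resolvents are everywhere defined and firmly nonexpansive, and their fixed points are the equilibria.

**Theorem 5.3.** *Let $T:H_1\to H_1$ be $\psi$-demimetric. Suppose that some $p\in F(T)$ with $\|p-u\|\le R$ is an equilibrium of $\phi_1$, and that $Ap$ is an equilibrium of $\phi_2$. Then the upper bounds of Corollary 4.1 hold with these resolvents. If $I-T$ is demiclosed at zero, the sequence of Theorem 4.3 converges strongly to a common solution.*

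*Proof.* Both resolvents are $(-1)$-demimetric and satisfy the demiclosedness condition. Apply Theorems 4.1 and 4.3. □

## 6. EXAMPLES

**Example 6.1.** On an infinite-dimensional space, $\mathcal N(I,\delta)=\delta^{-2}$. For other operators, one balances $t^2/\delta^2$ against $D_A(t)$ and uses Lemma 2.1(i). For fixed $A$, this gives the following orders as $\delta\to0$.

| Operator | $\mathcal N(A,\delta)$ | $\overline{\mathcal N}(A,\delta)$ |
|---|---|---|
| not compact | $\delta^{-2}$ | $\delta^{-2}$ |
| $s_k\asymp k^{-a}$, $a>0$ | $\delta^{-2/(2a+1)}$ | $\delta^{-2/(2a+1)}$ |
| $s_k\asymp e^{-ak}$, $a>0$ | $\log^2(1/\delta)$ | $\log^3(1/\delta)$ |
| rank $d\ge1$ | $d\log(1/\delta)$ | $d\log^2(1/\delta)$ |

In the first two rows, the self-adaptive rule already has the optimal order.

**Example 6.2.** Consider (1.1) with $\dim H_1=\infty$, $H_2=\mathbb R^d$, $\psi=-1$ and a common tolerance $\varepsilon$. Take any deterministic method that evaluates each mapping once per iteration, such as (1.2). By Theorem 4.4, it needs at least order $R^2/\varepsilon^2$ iterations in the worst case, and hence that many evaluations of $J_\lambda^{B_2}$.

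Corollary 4.1 keeps the counts of $T$ and $J_\lambda^{B_1}$ at $O(1+R^2/\varepsilon^2)$, whatever $d$ and $\|A\|$ are. In the same run, each of $J_\lambda^{B_2}$, $A$ and $A^*$ is evaluated only
$$O\big(1+d\log_+(\|A\|R/\varepsilon)\big)$$
times.

## 7. CONCLUSION

For a consistent split problem with a fixed number of demimetric mappings, the optimal deterministic evaluation counts of the separate parts can be attained together, up to constants. This holds for all bounded linear operators between Hilbert spaces, given a distance bound and sufficient budgets. A self-adaptive rule does without both, at the price of knowing the demimetric constants and losing at most a logarithmic factor.

The results count evaluations, not arithmetic work, and the constants have not been optimized. We have not determined whether the factor $m$, or the logarithmic loss of the self-adaptive rule, is necessary.
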